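# Induced rotation in omnibus embeddings of network time series

Claude

*Autonomous unpublished manuscript*

## Contents

1 Introduction

2 Mathematical Background
- 2.1 A stationary time series of RDPGs
- 2.2 Omnibus embeddings of a sliding window

3 Previous work
- 3.1 CLT for the difference of two blocks

4 Present work
- 4.1 CLT for the alignment of an omnibus embedding
- 4.2 Limit theorems for the stitched frame
- 4.3 Rotation of the dampened omnibus embedding
- 4.4 Proof of Theorem 2
- 4.5 Proofs of Theorems 3 and 4
- 4.6 Proof of Theorem 5

5 Future work

## 1 Introduction

A spectral embedding turns a graph into a point cloud that is determined only up to an orthogonal transformation. Before two embedded networks can be compared, their coordinate frames must be made to agree. The omnibus embedding of Levin et al. [7] is designed to remove this step. It embeds $m$ graphs through one spectral decomposition, and the $m$ resulting clouds are treated as already aligned. With time series in mind, Pantazis [9] proposed two reweighted versions, the *dampened* and the *symmetrically decayed* omnibus matrices, and studied the correlation that omnibus weights induce between the clouds.

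We ask whether the weights also induce a *rotation*. Are the $m$ clouds really in the same frame? Suppose that a long series is embedded through a sliding window, each window being matched to its predecessor on the graphs they share. If the latent positions never change, does the embedding stay still?

For the dampened matrix, both answers are in general no. Let $n$ be the number of vertices and $D$ the order of the average degree. We prove the following.

- The clouds of an omnibus embedding are twisted against one another by an explicit angle of order $1/D$.
- Along a sliding window the twists add up, and the embedding rotates at a constant angular velocity. It follows this rotation for any $o(nD^2)$ steps, and that horizon is sharp.
- The dampened weights give a nonzero rotation coefficient for every $m\ge3$ and every edge correlation $\rho\in[0,1)$. Unless two moment matrices of the latent distribution commute, the embedding therefore loses its frame after order $D$ steps. The classical and the symmetrically decayed embeddings keep their frames for order $nD^2$ steps.

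For dense graphs the two time scales are $n$ and $n^3$.

Chapter 2 describes the model and the embeddings. Chapter 3 reviews earlier work. Chapter 4 states and proves the results, and Chapter 5 lists open questions.

## 2 Mathematical Background

We write $[m]=\{1,\dots,m\}$. The symbols $\mathbf 1$ and $J_m$ denote the all-ones vector and matrix, $\otimes$ the Kronecker product, and $\|\cdot\|$, $\|\cdot\|_F$ the spectral and Frobenius norms.

For invertible $H$, let $\operatorname{pol}(H)=H(H^TH)^{-1/2}$. The orthogonal matrix $W$ minimizing $\|YW-Y'\|_F$ is the Procrustes rotation $\operatorname{pol}(Y^TY')$. For positive definite $\Lambda$, let $\mathcal L_\Lambda(H)$ be the unique, skew-symmetric, solution $\omega$ of
$$\Lambda\omega+\omega\Lambda=H-H^T .$$
Differentiating the polar decomposition shows that $\mathcal L_\Lambda$ is the derivative of $\log\operatorname{pol}$ at $\Lambda$.

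### 2.1 A stationary time series of RDPGs

Fix $d\ge2$ and a distribution $F$ on $\mathbb R^d$ with $x^Ty\in[0,1]$ for all $x,y$ in its support. Let the rows $X_i$ of $X\in\mathbb R^{n\times d}$ be i.i.d. from $F$, and assume that $\Delta=\mathbb E[X_1X_1^T]$ is invertible. Let $\nu_n\in(0,1]$ satisfy
$$\nu_n\to\nu\in[0,1],\qquad D:=n\nu_n\ge n^{c_0}\quad\text{for some }c_0>0,$$
and put $P=\nu_nXX^T$.

**Definition 2.1** (Stationary RDPG series). Fix $\rho\in[0,1)$. Given $X$, the edge indicators $(A^{(t)}_{ij})_{t\in\mathbb Z}$, $i<j$, are independent stationary Markov chains. At each step an indicator is kept with probability $\rho$ and is otherwise redrawn from $\operatorname{Bernoulli}(P_{ij})$. The matrices $A^{(t)}$ are symmetric and hollow.

This is the sequential model of [10]. Every $A^{(t)}$ is a random dot product graph (RDPG) with the same latent positions, and graphs at lag $h$ have edge correlation $\rho^{h}$. The case $\rho=0$ is the joint RDPG of [7].

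### 2.2 Omnibus embeddings of a sliding window

**Definition 2.2** (Omnibus embedding). Fix $m\ge2$. *Omnibus weights* are entrywise nonnegative $m\times m$ matrices $C_1,\dots,C_m$ with sum $J_m$. The omnibus matrix of window $t$ is
$$M_t=\sum_{q=1}^m C_q\otimes A^{(t+q)} .$$
Its embedding is $\hat X_t=U_{M_t}S_{M_t}^{1/2}\in\mathbb R^{mn\times d}$, formed from the $d$ largest singular values and their left singular vectors. The $s$-th block of $n$ rows, $\hat X_t^{(s)}$, represents the graph $A^{(t+s)}$.

The weights need not be symmetric. Right singular vectors are covered by transposing each $C_q$. We call the weights *pairwise* if block $(k,l)$ involves only the $k$-th and $l$-th graphs of the window. We call them *reversible* if
$$C_{m+1-q}(m+1-k,\,m+1-l)=C_q(k,l)\quad\text{for all }q,k,l.$$
The three matrices considered in [9] are all pairwise.

| Omnibus matrix | Block $(k,l)$ | Reversible |
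|---|---|---|
| classical | $(A^{(k)}+A^{(l)})/2$ | yes |
| dampened | $(A^{(k)}+(l-1)A^{(l)})/l$ for $k\le l$, extended symmetrically | no, for $m\ge3$ |
| symmetrically decayed | $(\lvert k-l\rvert A^{(k)}+A^{(l)})/(\lvert k-l\rvert+1)$ | yes |

**Definition 2.3** (Stitched embedding and its frame). Put $\tilde X_0=\hat X_0$ and $\tilde X_{t+1}=\hat X_{t+1}W$, where the orthogonal matrix $W$ minimizes
$$\sum_{s=1}^{m-1}\big\|\hat X^{(s)}_{t+1}W-\tilde X_t^{(s+1)}\big\|_F^2 .$$
The *frame* $O_t$ is the Procrustes rotation carrying $\mathbf 1\otimes X$ to $\tilde X_t$. Ties are broken arbitrarily. Rotating $\tilde X_0$ rotates every $\tilde X_t$ by the same matrix, so we normalize $O_0=I$.

Each term in this sum compares two representations of the same graph. The proofs below show that $\tilde X_t^{(s)}$ equals $\sqrt{\nu_n}XO_t$ up to a vanishing relative error. Thus $O_t$ describes all macroscopic motion of the embedding.

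## 3 Previous work

### 3.1 CLT for the difference of two blocks

Levin et al. [7] proved a row-wise central limit theorem for the classical matrix, and [9] states one for the dampened matrix. Pantazis et al. [10] treat general symmetric weights. Define
$$w_s(q)=\frac{(C_q\mathbf 1)_s}{m},\qquad r_{ss'}=1-\frac12\sum_{q,r}(w_s-w_{s'})(q)\,(w_s-w_{s'})(r)\,\rho^{|q-r|}.$$

**Theorem 1** ([10]). *Let $\nu_n=1$. Suppose that the $C_q$ are symmetric and that $w_s(s)>w_s(q)$ for $q\ne s$. There are orthogonal matrices $W_n$ such that each fixed row of $n^{1/2}(\hat X_0^{(s)}-\hat X_0^{(s')})W_n$ converges in law to the mixture, over $x\sim F$, of $\mathcal N(0,2(1-r_{ss'})\Sigma(x))$. Here $\Sigma(x)=\Delta^{-1}\mathbb E[x^TX_1(1-x^TX_1)X_1X_1^T]\Delta^{-1}$.*

The design of weights with prescribed correlations $r_{ss'}$ is studied in [11]. These results cannot detect the rotation considered here, which moves a row by only $O(1/n)$ within one window. The bias found by Draves and Sussman [4] has a different origin, namely latent positions that differ between graphs.

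Chen et al. [2] use sliding omnibus windows for anomaly detection, comparing graphs within each window. Nguyen-Cong et al. [8] bound the error of chained Procrustes alignments linearly in the length of the chain. Dalla Riva [3] studies the rotation, or holonomy, that accumulates when latent positions move, and the equation defining $\mathcal L_\Lambda$ appears there as a connection form. In our setting the positions are fixed, and the rotation comes from the noise and the weights.

The mechanism is a second-order bias of eigenvectors, which Xie and Zhang [12] analyze for a single matrix with independent entries. We also use series expansions in the manner of [1] and Gordin's martingale approximation [5]. To our knowledge, neither the twist between omnibus blocks nor its accumulation has been considered before.

## 4 Present work

Throughout, $F$, $\rho$, $m$ and the weights are fixed as $n\to\infty$. The rotation is the product of a scalar determined by the weights and $\rho$, and a matrix determined by $F$ and $\nu$. For the scalar, put
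$$v_s(q,r)=\frac{(C_qC_r^T\mathbf 1)_s}{m^2},\qquad \beta_s=\sum_{q,r}v_s(q,r)\rho^{|q-r|},\qquad \kappa=\frac{\beta_1-\beta_m}{m-1}.$$
For the matrix, put $\sigma(x,y)=x^Ty(1-\nu x^Ty)$ and
$$\Gamma=\mathbb E[\sigma(X_1,X_2)X_1X_1^T],\qquad \Omega=\Delta^{-2}(\Gamma\Delta-\Delta\Gamma)\Delta^{-2}.$$
The matrix $\Omega$ is skew-symmetric, and it vanishes exactly when $\Gamma$ commutes with $\Delta$. In an eigenbasis of $\Delta$ one checks that $\Omega=-\mathcal L_\Delta(\Gamma\Delta^{-2})$.

### 4.1 CLT for the alignment of an omnibus embedding

If two blocks were perfectly aligned, their Procrustes rotation would be the identity. Our first result gives its limit law.

**Theorem 2** (Twist between blocks). *For $s,s'\in[m]$,*
$$D\log\operatorname{pol}\big(\hat X_0^{(s)T}\hat X_0^{(s')}\big)\xrightarrow{\mathcal D}(\beta_s-\beta_{s'})\,\Omega+\sqrt{2\nu(1-r_{ss'})}\;\mathcal L_\Delta(G\Delta^{-1}).$$
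*Here $G$ is a centered Gaussian matrix with $\operatorname{Cov}(\operatorname{vec}G)=\frac12\mathbb E[\sigma(X_1,X_2)\,gg^T]$, where $g=\operatorname{vec}(X_1X_2^T+X_2X_1^T)$.*

The correlation of Theorem 1 governs the variance of the twist, while the $\beta_s$ govern its mean. In sparse graphs, where $\nu=0$, only the mean survives.

### 4.2 Limit theorems for the stitched frame

**Theorem 3** (Induced rotation). *There are skew-symmetric matrices $\Omega_n$, nonrandom given $X$, with the following properties.*

*(a) $D\,\Omega_n\to\kappa\,\Omega$ almost surely.*

*(b) If the weights are reversible, then $\Omega_n=0$.*

*(c) If $t_n=o(nD^2)$, then $\max_{t\le t_n}\|O_t-\exp(t\Omega_n)\|\to0$ in probability.*

*In particular, $O_{\lfloor\tau D\rfloor}\to\exp(\tau\kappa\Omega)$ in probability, uniformly for $\tau$ in bounded subsets of $[0,\infty)$.*

In a dense graph each alignment can have a random error of order $1/n$. If these errors were independent, they would randomize the frame after $n^2$ steps. Part (c) holds for $o(n^3)$ steps because their leading terms telescope. The next theorem shows that no further cancellation occurs.

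**Theorem 4** (Sharpness of the horizon). *Suppose that $x^Ty\in(0,1)$ on the support of $F$, and that*
$$\theta:=\frac1{m-1}\sum_q q\,\big(w_m(q)-w_1(q)\big)\ge0 .$$
*There is $c>0$ such that, almost surely, for every $\tau>0$,*
$$\limsup_{n\to\infty}\big\|\mathbb E[O_{\lfloor\tau nD^2\rfloor}\mid X]\big\|\le e^{-c\tau}.$$

All pairwise weights satisfy $\theta\ge0$, because the mean graph index is at most $l$ in block $(1,l)$ and at least $l$ in block $(m,l)$. Since $\|O_t\|_F^2=d$, any prediction of the frame at time $\tau nD^2$ from $X$ has mean squared Frobenius error at least $d(1-e^{-2c\tau})-o(1)$.

### 4.3 Rotation of the dampened omnibus embedding

**Theorem 5.** *For the dampened weights, $\kappa>0$ for every $m\ge3$ and every $\rho\in[0,1)$. For $m=3$,*
$$\kappa=\frac{(1-\rho)(2+\rho)}{162}.$$
*For fixed $\rho$ and $m\to\infty$, we have $m\kappa\to1/2$. All symmetric pairwise weights satisfy $m|\kappa|\le1/2+O(1/m)$.*

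Thus, for long windows, the dampened matrix asymptotically rotates as fast as any symmetric pairwise omnibus matrix can.

**Remark 1.** The condition $\Omega\ne0$ holds in the simplest examples. Take a two-block stochastic blockmodel with proportions $\pi_1,\pi_2$ and positive definite block matrix $B=(x_k^Tx_l)$. Put $\gamma_k=\sum_l\pi_l\sigma(x_k,x_l)$. Then
$$\Gamma\Delta-\Delta\Gamma=\pi_1\pi_2(\gamma_1-\gamma_2)B_{12}(x_1x_2^T-x_2x_1^T),\qquad \|\Omega\|=\frac{|\gamma_1-\gamma_2|\,B_{12}}{\pi_1\pi_2(\det B)^{3/2}}.$$
In the sparse case, $\Omega\neq0$ whenever the blocks are connected and have different expected degrees. For example, let $\nu=\rho=0$, $m=3$, $\pi_1=1/2$, $B_{11}=0.5$ and $B_{12}=B_{22}=0.2$. The limiting dampened embedding completes a full turn about every $62D$ steps.

**Remark 2.** The rotation does not affect quantities that are invariant under a common rotation of one window, such as estimated edge probabilities. It does affect vertex trajectories, and any classifier carried from one time to another. Aligning every window to a fixed reference would remove it in our model, but that remedy presumes that the latent positions stay close to the reference.

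### 4.4 Proof of Theorem 2

We condition on the latent positions. Put $U=X/\sqrt n$, $\Lambda=U^TU$, $\mathcal L=\mathcal L_\Lambda$ and
$$\Gamma_n=\frac1{nD}\sum_{i\ne j}P_{ij}(1-P_{ij})X_iX_i^T,\qquad \Omega^{(n)}=-\mathcal L(\Gamma_n\Lambda^{-2}).$$
By the strong law for U-statistics, almost surely $\Lambda\to\Delta$ and $\Gamma_n\to\Gamma$, so that $\Omega^{(n)}\to\Omega$. We fix such a realization and take $n$ large.

Let $\varepsilon=D^{-1/2}$ and $\delta=(nD^2)^{-1/2}=\varepsilon^2n^{-1/2}$. Note that $n^{-1/2}\le\varepsilon\le n^{-c_0/2}$. We write $V=O_*(a)$ if $\|V\|_{L^p}\le C_pa$ for every $p<\infty$. A random matrix $V$ is called

- *small* if $V=c+O_*(\varepsilon n^{-1/2})$ for a deterministic $c=O(\varepsilon^2)$;
- *negligible* if $V=c+O_*(\varepsilon\delta)$ for a deterministic $c=O(\varepsilon^3)$.

Suppose that $V$ is small and takes values in a fixed ball about $0$, on which $f$ has first and second derivatives bounded uniformly in $n$. Then $f(V)-f(0)$ is small, and
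$$f(V)=f(0)+f'(0)V+\text{negligible}.\tag{1}$$
Indeed, the Taylor remainder $\mathcal R$ satisfies $\mathcal R(c)=O(\varepsilon^4)$ and $\|\mathcal R(V)-\mathcal R(c)\|\le C(\|V\|+\|c\|)\|V-c\|$.

Put $a_{ij}(t)=A^{(t)}_{ij}-P_{ij}$ and $\Xi_t=(A^{(t)}-P)/D$. A *form of length $k$* is a matrix
$$T(t_1,\dots,t_k)=U^T\Xi_{t_1}\cdots\Xi_{t_k}U .$$

**Lemma 1.** *We have $\|\Xi_t\|=O_*(\varepsilon)$. Every form of fixed length is small, and forms of length at least three are negligible. Moreover,*
$$T(t,u)=\rho^{|t-u|}\Gamma_n/D+T^\circ(t,u)+\text{negligible},\tag{2}$$
*where*
$$T^\circ(t,u)=\frac1{nD^2}\sum_{i,j,k\text{ distinct}}a_{ij}(t)a_{jk}(u)X_iX_k^T$$
*is centered and $O_*(\delta)$.*

*Proof.* We use [6, Theorem 5.2]: if edges are independent, $n\max P_{ij}\le D$ and $D\ge\log n$, then for each $K$ there is $C$ such that $\|A-\mathbb EA\|\le C\sqrt D$ with probability at least $1-n^{-K}$. The diagonal of $\Xi_t$ is deterministic with norm at most $1/n$, and always $\|\Xi_t\|\le n$. The first claim follows. Hence a form of length $k$ has mean $O(\varepsilon^k)$. For $k=1$ its mean is $O(1/n)$.

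We next show that its centered part is $O_*(\varepsilon^kn^{-1/2})$. First omit the diagonals of the $\Xi_t$. An entry of the centered form is then
$$(nD^k)^{-1}\sum_\pi c_\pi(a_\pi-\mathbb Ea_\pi),$$
where $\pi$ runs over walks of length $k$, $|c_\pi|\le1$, and $a_\pi$ is the product of the edge variables along $\pi$.

Expand the $p$-th moment, with $p$ even. A tuple of $p$ walks contributes only if every edge occurs at least twice and every walk shares an edge with another walk. Their union then has $e\le kp/2$ edges and at most $p/2$ components, hence at most $e+p/2$ vertices. The contribution of the tuple is $O(\nu_n^e)$, because $|a_{ij}|\le1$ and $\mathbb E|a_{ij}|\le2\nu_n$. Summing over the finitely many shapes gives $O(n^{p/2}D^{kp/2})$, as required. Each diagonal factor replaces one factor $\varepsilon$ in this bound by $1/n\le\varepsilon^2$.

For (2), the terms containing a diagonal factor are negligible by the preceding sentence. The walks $i,j,i$ have total mean $\rho^{|t-u|}\Gamma_n/D$. They form a sum of independent terms over edges, so Rosenthal's inequality bounds their fluctuation by $O_*(\sqrt{nD}/(nD^2))=O_*(\varepsilon\delta)$. The remaining walks give $T^\circ$. ∎

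Fix a sufficiently small constant $\eta>0$. From now on we replace $\Xi_t$ by zero when $\|\Xi_t\|>\eta$, also in the definition of $M_t$. This event has probability $O(n^{-K})$ for every $K$. Lemma 1 therefore remains valid, and with probability tending to one no embedding changes during polynomially many steps.

Put $Z=m^{-1/2}\mathbf 1\otimes U$. Let $Y_t$ be $\hat X_t/\sqrt{mD}$, rotated so that $Z^TY_t$ is symmetric positive semidefinite. Let $Y_t^{(s)}$ be $\sqrt m$ times its $s$-th block.

**Lemma 2.** *There are small matrices $b_t$, each a function of window $t$, such that*
$$Y_t^{(s)T}Y_{t'}^{(s')}=\Lambda+\Phi_{t,s}^T+\Phi_{t',s'}+\sum_{q,r}w_s(q)w_{s'}(r)\Lambda^{-1}T(t+q,t'+r)\Lambda^{-1}+\text{negligible},$$
*where*
$$\Phi_{t,s}=\Lambda b_t+\sum_qw_s(q)T(t+q)\Lambda^{-1}+\sum_{q,r}v_s(q,r)T(t+q,t+r)\Lambda^{-2}.$$

*Proof.* Drop the index $t$, and write $\bar M=M/(mD)=ZZ^T+N$ with $N=m^{-1}\sum_qC_q\otimes\Xi_q$. Let $Y'$ be the right singular embedding of $\bar M$, rotated by the same matrix as $Y$. With $S=Y^TY=Y'^TY'$ we have $\bar MY'=YS$ and $\bar M^TY=Y'S$. Hence
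$$Y=ZB+NY'S^{-1},\qquad Y'=ZB'+N^TYS^{-1},\tag{3}$$
where $B=Z^TY'S^{-1}$ and $B'=Z^TYS^{-1}$.

We first check that $x=(B,B',S)$ is close to $x_0=(I,I,\Lambda)$, uniformly in $n$, when $\eta$ is small. The matrix $YY'^T$ is a best rank-$d$ approximation of $\bar M$, so it lies within $2\|N\|$ of $ZZ^T$. Also $(YY^T)^2=(YY'^T)(YY'^T)^T$. The matrix square root is $\frac12$-Hölder in spectral norm, so $\|YY^T-ZZ^T\|\le C\|N\|^{1/2}$. The claim now follows from
$$Z^TY=(Z^TYY^TZ)^{1/2},\qquad Y=YY^TZ(Z^TY)^{-1},\qquad Y'=\bar M^TYS^{-1}.$$

Choose a fixed $K$ with $\varepsilon^K\le\varepsilon\delta$. Iterating (3) gives
$$Y=ZB+NZB'S^{-1}+NN^TZBS^{-2}+\cdots+O(\|N\|^K),\tag{4}$$
and likewise for $Y'$. Substitute these expansions in the identities $Y^TY=S$, $Y'^TY'=S$, $Z^TY'=BS$ and $Z^TY=Y^TZ$. The result is
$$\mathcal G_0(x)+\mathcal G_1(x)\mathbf T=O(\|N\|^K).\tag{5}$$
Here $\mathbf T$ lists the forms of length at most $2K$ in the window, the linear map $\mathcal G_1(x)$ is smooth in $x$, and
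$$\mathcal G_0(x)=\big(B^T\Lambda B-S,\ \ B'^T\Lambda B'-S,\ \ \Lambda B'-BS,\ \ \Lambda B-B^T\Lambda\big).$$

The derivative of $\mathcal G_0$ at $x_0$ is injective. Indeed, let $(b,b',\dot S)$ be in its kernel. The second and third components give $b'=-b^T$. The first two then give $\Lambda(b+b^T)+(b+b^T)\Lambda=0$, so $b$ is skew-symmetric. The fourth gives $\Lambda b+b\Lambda=0$. Hence $b=b'=\dot S=0$.

Since $\Lambda\to\Delta$, it follows that $\|x-y\|\le C\|\mathcal G_0(x)-\mathcal G_0(y)\|$ on a ball of fixed radius about $x_0$. By (5), $x-x_0=O_*(\varepsilon^2)$. Comparing (5) with an independent copy, marked by a star, gives
$$\|x-x^\star\|\le C\big(\|\mathbf T-\mathbf T^\star\|+\eta\|x-x^\star\|+\|N\|^K+\|N^\star\|^K\big).$$
We absorb the second term and apply Jensen's inequality to obtain $x-\mathbb Ex=O_*(\varepsilon n^{-1/2})$. Thus $x-x_0$ is small. In particular, (4) gives $Y^{(s)}=U+O_*(\varepsilon)$.

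Set $b_t=B-I$. The $s$-th blocks of $\sqrt m\,NZ$ and $\sqrt m\,NN^TZ$ are $\sum_qw_s(q)\Xi_qU$ and $\sum_{q,r}v_s(q,r)\Xi_q\Xi_rU$. Multiply the expansions (4) for the two blocks. Up to $O_*(\varepsilon^K)$, the product is a smooth function of the two triples $x$ and finitely many forms. Linearizing by (1) and discarding forms of length at least three proves the lemma. ∎

*Proof of Theorem 2.* Take $t=t'=0$ in Lemma 2 and apply (1) to $\log\operatorname{pol}$. Since $\mathcal L(H^T)=-\mathcal L(H)$, the terms containing $b_0$ cancel, and the symmetric matrix $\Lambda^{-1}\Gamma_n\Lambda^{-1}$ contributes nothing. By (2), the left side of the theorem equals
$$(\beta_s-\beta_{s'})\Omega^{(n)}+\mathcal L(G_n\Lambda^{-1})+O_*(\varepsilon),$$
where
$$G_n=\frac1n\sum_{i<j}\Big(\sum_q(w_{s'}-w_s)(q)\,a_{ij}(q)\Big)(X_iX_j^T+X_jX_i^T).$$
The diagonal terms have cancelled because $w_s$ and $w_{s'}$ both sum to one. The summands of $G_n$ are independent, centered and $O(1/n)$. The inner sum has variance $2(1-r_{ss'})P_{ij}(1-P_{ij})$. The Lindeberg–Feller theorem and the strong law for U-statistics give the stated limit for almost every sequence of latent positions, and hence unconditionally. ∎

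### 4.5 Proofs of Theorems 3 and 4

Write $\operatorname{av}_s$ for the average over $s\in[m-1]$. By Definition 2.3, $\tilde X_t=\sqrt{mD}\,Y_tO_t$ and
$$O_{t+1}=Q_tO_t,\qquad Q_t=\operatorname{pol}\big(\operatorname{av}_sY_{t+1}^{(s)T}Y_t^{(s+1)}\big).$$
We first remove the terms of $Q_t$ that telescope.

**Lemma 3.** *There are small skew-symmetric matrices $g_t$, each a function of window $t$, such that $\bar Q_t=e^{g_{t+1}}Q_te^{-g_t}$ satisfies*
$$\bar Q_t=I+\kappa\,\Omega^{(n)}/D+\chi_t+\text{negligible},$$
*where*
$$\begin{aligned}\chi_t=\operatorname{av}_s\sum_{q,r}\mathcal L\Big(&w_s(q)w_{s+1}(r)\Lambda^{-1}T^\circ(t+1+q,t+r)\Lambda^{-1}\\&+(v_{s+1}-v_s)(q,r)\,T^\circ(t+q,t+r)\Lambda^{-2}\Big).\end{aligned}$$
*For reversible weights, $\bar Q_t$ and $\bar Q_t^T$ have the same law.*

*Proof.* Expand $\log Q_t$ by Lemma 2 and (1). Put $\zeta_u=\mathcal L(T(u)\Lambda^{-1})$. The forms of length one contribute $\sum_{q=1}^{m+1}c_q\zeta_{t+q}$, where
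$$c_q=\operatorname{av}_s\big(w_{s+1}(q)-w_s(q-1)\big)$$
and weights with an index outside $[m]$ are zero. The $c_q$ sum to zero. Define
$$g_t=\mathcal L(\Lambda b_t)+\sum_{q=1}^m(c_1+\dots+c_q)\,\zeta_{t+q}.$$
The terms containing $b$ or $\zeta$ then sum exactly to $g_t-g_{t+1}$. Applying (2) to the other terms, and using $\operatorname{av}_s(\beta_s-\beta_{s+1})=\kappa$, we obtain
$$\log Q_t=g_t-g_{t+1}+\kappa\,\Omega^{(n)}/D+\chi_t+\text{negligible}.$$
One more application of (1) gives the expansion of $\bar Q_t$.

Now suppose that the weights are reversible. Reversing a window conjugates its omnibus matrix by the block reversal, which fixes $Z$. This reverses the blocks of $Y$ and leaves $b$ unchanged. Also $c_{m+2-q}=-c_q$, so the partial sums in $g_t$ are invariant under $q\mapsto m+1-q$. Reversing $A^{(t+1)},\dots,A^{(t+m+1)}$ therefore transposes $Q_t$ and exchanges $g_t$ with $g_{t+1}$. Hence it transposes $\bar Q_t$. The edge chains are reversible, so the law is unchanged. ∎

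*Proof of Theorem 3.* Write the polar decomposition $\mathbb E\bar Q_0=R\Sigma$ and define $\Omega_n=\log R$. Lemma 3 gives $\Omega_n=\kappa\Omega^{(n)}/D+O(\varepsilon^3)$, which proves (a). For reversible weights, $\mathbb E\bar Q_0$ is symmetric and close to $I$. Then $R=I$, which proves (b).

For (c), put
$$\xi_t=R^{-1}(\bar Q_t-\mathbb E\bar Q_t)=\chi_t+O_*(\varepsilon\delta).$$
Orthogonality of $\bar Q_t$ gives $\Sigma^2+\mathbb E[\xi_t^T\xi_t]=I$, so $\Sigma=I+O(\delta^2)$. Write $H^{[t]}=R^{-t}HR^t$. The orthogonal matrices $V_t=R^{-t}e^{g_t}O_te^{-g_0}$ satisfy
$$V_0=I,\qquad V_{t+1}=(\Sigma+\xi_t)^{[t]}V_t .$$

The transition operator of one edge is $\rho I+(1-\rho)\mathbb E$. The tensor product of these operators has $L^2$ norm at most $\rho$ on centered functions. By interpolation with $L^\infty$, for $p\ge2$, $k\ge1$ and any function $\varphi$ of the graphs at times $u+k$ and later,
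$$\big\|\mathbb E[\varphi\mid A^{(u')},\,u'\le u]-\mathbb E\varphi\big\|_{L^p}\le2\rho^{2k/p}\|\varphi\|_{L^p}.\tag{6}$$
Let $\mathcal F_t$ be generated by the graphs up to time $t+m$, so that $V_t$ is $\mathcal F_t$-measurable. Define
$$f_t=\sum_{k\ge0}\mathbb E\big[\xi_{t+k}^{[t+k]}\mid\mathcal F_t\big],\qquad e_t=\xi_t^{[t]}+f_{t+1}-f_t .$$
By (6), both are $O_*(\delta)$. They are centered, and $\mathbb E[e_t\mid\mathcal F_t]=0$. Furthermore,
$$(I+f_{t+1})(\Sigma+\xi_t)^{[t]}=I+f_t+e_t+y_t,\tag{7}$$
where $y_t=(I+f_{t+1})(\Sigma-I)^{[t]}+f_{t+1}\xi_t^{[t]}=O_*(\delta^2)$. Thus $\hat V_t=(I+f_t)V_t$ obeys
$$\hat V_{t+1}-\hat V_t=e_tV_t+y_tV_t .\tag{8}$$
The terms $e_tV_t$ are martingale differences. Doob's inequality gives
$$\mathbb E\max_{t\le t_n}\|\hat V_t-\hat V_0\|\le C\big(\delta\sqrt{t_n}+\delta^2t_n\big)\to0 .$$
Since $t_n$ is polynomially bounded, the moment bounds give $\max_{t\le t_n}(\|f_t\|+\|g_t\|)\to0$ in probability. This proves (c). The final assertion follows from (a) and (c). ∎

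*Proof of Theorem 4.* We show that the martingale differences $e_t$ are nondegenerate, and then that they contract the mean of the frame.

**Step 1: the quadratic terms cannot telescope.** For $|h|\le m$, put
$$\alpha(h)=\operatorname{av}_s\sum_{q+1-r=h}w_s(q)w_{s+1}(r),\qquad \alpha'(h)=\operatorname{av}_s\sum_{q-r=h}(v_{s+1}-v_s)(q,r).$$
Directly, $\sum_hh\,\alpha(h)=1-\theta$. Because $\sum_qC_q=J_m$, we have $\sum_rv_s(q,r)=w_s(q)$, while $\sum_qv_s(q,r)$ does not depend on $s$. Hence $\sum_hh\,\alpha'(h)=\theta$.

Fix $L>3m$, and group the terms of $nD^2\sum_{t=0}^{L-1}\chi_t$ by two-edge paths $i,j,k$ with $i<k$. Distinct paths give uncorrelated terms. For $2m\le u\le L-m$, the coefficient of $a_{ij}(u)a_{jk}(u-h)$ is
$$K_h=\Psi_h(X_iX_k^T)+\Psi_{-h}(X_kX_i^T),$$
where $\Psi_h(H)=\mathcal L\big(\alpha(h)\Lambda^{-1}H\Lambda^{-1}+\alpha'(h)H\Lambda^{-2}\big)$. Work in an eigenbasis of $\Lambda$, with eigenvalues $\lambda_a$. The two identities above give
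$$\Big(\sum_hhK_h\Big)_{ab}=\psi_{ab}\,(X_{ia}X_{kb}-X_{ka}X_{ib}),\qquad \psi_{ab}=\frac{2\lambda_a\lambda_b+\theta(\lambda_a-\lambda_b)^2}{\lambda_a^2\lambda_b^2(\lambda_a+\lambda_b)}.$$
Since $\theta\ge0$, the $\psi_{ab}$ are bounded away from zero. For a unit vector $z$,
$$\frac1{n^2}\sum_{i,k}\Big\|z^T\sum_hhK_h\Big\|^2=2\sum_{a\ne b}z_a^2\psi_{ab}^2\lambda_a\lambda_b ,$$
which is bounded away from zero because $d\ge2$. By Cauchy–Schwarz, so is $n^{-2}\sum_{i<k}\sum_h\|z^TK_h\|^2$.

The matrix $(\rho^{|u-u'|})$ has eigenvalues at least $(1-\rho)/(1+\rho)$. The support of $F$ is compact, so $P_{ij}(1-P_{ij})$ is at least a constant times $\nu_n$. For each path, the covariance matrix of the family $(a_{ij}(u)a_{jk}(u'))_{u,u'}$ is therefore at least a constant times $\nu_n^2I$. Summing over paths, and using $n^3\nu_n^2/(nD^2)^2=\delta^2$, we obtain
$$\mathbb E\Big\|z^T\sum_{t=0}^{L-1}\chi_t\Big\|^2\ge c_1(L-3m)\,\delta^2,\tag{9}$$
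with $c_1>0$ independent of $L$, $n$ and $z$.

**Step 2: nondegeneracy of $e_t$.** For fixed $L$, since $R\to I$,
$$\sum_{t=0}^{L-1}e_t=\sum_{t=0}^{L-1}\chi_t+f_L-f_0+o(\delta)\quad\text{in }L^2 .$$
Here $\|f_L-f_0\|_{L^2}\le C\delta$, with $C$ independent of $L$. By (9) and orthogonality of martingale differences, we can fix $L$ so large that $\sum_{t<L}\mathbb E\|z^Te_t\|^2\ge\delta^2$ for all unit $z$ and all large $n$.

The sequences $R^te_tR^{-t}$ and $R^tf_tR^{-t}$ are stationary. In particular $\mathbb E[e_te_t^T]=(\mathbb E[e_0e_0^T])^{[t]}$, which differs from $\mathbb E[e_0e_0^T]$ by $o(\delta^2)$ when $t<L$. It follows, first for $t=0$ and then by conjugation for every $t$, that
$$\mathbb E[e_te_t^T]\succeq\frac{\delta^2}{2L}I.\tag{10}$$

**Step 3: contraction.** Multiply (7) on the right by its transpose and take expectations. The matrix $(\Sigma+\xi_t)^{[t]}$ is orthogonal and $\mathbb E[f_te_t^T]=0$, so
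$$\mathbb E[f_{t+1}f_{t+1}^T]=\mathbb E[f_tf_t^T]+\mathbb E[e_te_t^T]+\mathbb E[y_t+y_t^T]+O(\delta^3).$$
The first two expectations are conjugate by $R$, and so differ by $o(\delta^2)$. With (10), this gives
$$\|I+\mathbb Ey_t\|\le1-\frac{\delta^2}{5L}$$
for large $n$, uniformly in $t$.

By the Markov property, $y_t$ depends only on $A^{(t+1)},\dots,A^{(t+m+1)}$. Let $\ell=\lceil\delta^{-1/2}\rceil$. Replacing $V_t$ by $V_{\max(t-\ell,0)}$ changes it by $O_*(\ell\delta)=o(1)$ in $L^2$. Applying (6) after this replacement yields
$$\mathbb E[y_tV_t]=\mathbb E[y_t]\,\mathbb E[\hat V_t]+o(\delta^2),$$
uniformly in $t$. By (8), $\mathbb E\hat V_{t+1}=(I+\mathbb Ey_t)\mathbb E\hat V_t+o(\delta^2)$. Iterating up to $t=\lfloor\tau\delta^{-2}\rfloor$ gives $\|\mathbb E\hat V_t\|\le e^{-\tau/(5L)}+o(1)$. Finally, $\mathbb EO_t=R^t\,\mathbb E\hat V_t+o(1)$, which proves the theorem. ∎

### 4.6 Proof of Theorem 5

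Let $H_k=\sum_{l\le k}1/l$ and $x=1-1/m$. For the dampened weights,
$$m\,w_l(r)=\begin{cases}1/l,&r<l,\\ l-1+1/l+H_m-H_l,&r=l,\\ 1-1/r,&r>l.\end{cases}$$
For any symmetric weights, $v_s(q,r)=m^{-1}\sum_lC_q(s,l)w_l(r)$. Reading off the first and last block rows, we find
$$m^2(\beta_1-\beta_m)=\sum_{l,r}m\,w_l(r)\Big[\frac{\rho^{r-1}}l+\Big(x-\frac1l\Big)\rho^{|l-r|}-x\rho^{m-r}\Big]=:\sum_{h=0}^{m-1}c_h\rho^h .$$
This polynomial vanishes at $\rho=1$. Therefore
$$m^2(\beta_1-\beta_m)=\sum_{h=1}^{m-1}(-c_h)(1-\rho^h),\tag{11}$$
and it suffices to prove that $c_h<0$ for $1\le h\le m-1$.

Put $p=h+1$ and $j=m-h$. The three terms in the bracket contribute to $c_h$, respectively,
$$\Big(1-\frac1p\Big)(H_h+1)+\frac{H_m-H_p}p+\sum_{l=p}^m\frac1{l^2},$$
$$\sum_{l=1}^j\Big(x-\frac1l\Big)\Big(1-\frac1{l+h}\Big)+x(H_m-H_h)-\sum_{l=p}^m\frac1{l^2},$$
$$-x\Big(2j-3+\frac2j+2(H_m-H_j)\Big).$$

Let $y=1/p-1/m=(j-1)/(pm)$, so that $1-1/p=x-y$. In the sum over $l\le j$, the first term equals $x(x-1)+y/m$, and each later term is at most $x(x-1/l)$. That sum is thus at most $x(jx-H_j)+y/m$. Adding the three contributions gives
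$$c_h\le x\Big[4-j-\frac2j-\frac jm-(H_m-H_j)\Big]+\Big[\frac{H_m-H_p}p-y(H_h+x)\Big].$$

If $j=1$, the right side is $x(2-1/m-H_m)$, which is negative for $m\ge3$.

Suppose that $j\ge2$. Since $H_m-H_j\ge1-j/m$, the first bracket is at most $-(j-1)(j-2)/j\le-(j-2)/2$. As $x\ge2/3$, the first term is at most $-(j-2)/3$. Since $y>0$ and $H_h+x>1$, the second bracket is strictly less than
$$\frac1p\sum_{l=p+1}^m\Big(\frac1l-\frac1m\Big)\le\frac{j-2}{p(p+1)}\le\frac{j-2}6 .$$
Hence $c_h<0$ in all cases, and $\kappa>0$.

For $m=3$ the three contributions give $c_1=c_2=-1/9$, and (11) yields the stated value. In general they give $c_h=-(m-h)+O(\log m)$, uniformly in $h$. For fixed $\rho$, (11) then gives $\beta_1-\beta_m=1/2+O(m^{-1}\log m)$.

Finally, symmetric pairwise weights satisfy $w_l(r)\le1/m$ for $r\ne l$. They also satisfy $\sum_lw_l(l)=(m+1)/2$, as observed in [11], because $C_l(l,l)=1$ and $C_k(k,l)+C_l(l,k)=1$ for $k\ne l$. Consequently,
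$$0\le\beta_s\le\frac1m\sum_l\max_q\sum_rw_l(r)\rho^{|q-r|}\le\frac{m+1}{2m}+\frac{1+\rho}{m(1-\rho)},$$
which proves the last assertion. ∎

## 5 Future work

If the weights are not reversible but $\kappa\Omega=0$, Theorem 3 still describes the frame by a constant rotation, but we have not determined its speed. Higher-order terms in (4) may produce time scales between $D$ and $nD^2$.

Our proofs keep $m$ fixed and require polynomially growing degrees. Growing windows and logarithmic degrees remain open. It would also be useful to let the latent positions move, and to separate the rotation induced by the weights from the holonomy of that motion [3].
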